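# A Dimension Threshold for Wasserstein Deconvolution and Geometric Inference

Claude

*Autonomous unpublished manuscript*

**Abstract:** In [3], deconvolution for the Wasserstein distance $W_2$ was proposed as a way to recover a shape from a noisy point cloud. The rate obtained there is logarithmic as soon as the noise is Gaussian in one direction, and [8] proved that this is unavoidable for arbitrary measures. We show that, for measures of low dimension, the slow rate is due to exceptional orientations of the noise. Suppose that $q$ coordinates of the noise are zero or ordinary smooth, and that the others are Gaussian. For almost every orientation, a measure of dimension $k<q$ can be estimated at a polynomial rate, and so can any measure on a subanalytic set of dimension $q$. Around any measure of dimension larger than $q$, no estimator does better than a power of $1/\log n$. When $q\ge2$ coordinates are free of noise and $k<q$, we determine the minimax rate for $W_2^2$ up to logarithms: it is $n^{-\min(\gamma,1/2)}$, where $\gamma=2(q-k)/(2(q-k)+kq)$. It is attained without any tuning parameter and without knowing the law of the noise. As a consequence, the homotopy type of a shape can be recovered from a number of points polynomial in the inverse of its reach.

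**Key-words:** Deconvolution, Wasserstein distance, geometric inference, minimax rates, projections and slices of measures

## 1 Introduction

Geometric inference seeks to recover a compact set $G\subset\mathbb R^d$ from points sampled on it or near it. When the noise is small compared with the features of $G$, topological guarantees are available, see for instance [19]. Noise of fixed size is much more difficult. For isotropic Gaussian errors, [14] show that manifolds cannot be estimated faster than logarithmically. See also [12] for manifold fitting under large noise, and [4] for noise of unknown law.

A general framework for such questions is given by [5]. It relies on the Wasserstein distance, defined by
$$W_2^2(\mu,\nu)=\inf\big\{\mathbb E\|X-\tilde X\|^2:\ X\sim\mu,\ \tilde X\sim\nu\big\},$$
and on the distance function to a measure, defined by
$$\mathrm d_{\nu,m_0}^2(x)=\frac1{m_0}\int_0^{m_0}\inf\{t^2:\ t>0,\ \nu(B(x,t))>m\}\,dm .$$
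For $k>0$ and $0<a\le1$, let $\mathcal D(k,a)$ be the set of probability measures $\mu$ on the unit ball of $\mathbb R^d$ such that
$$\mu(B(x,t))\ge at^k\quad\text{for all }x\in\operatorname{supp}\mu\text{ and }0<t\le1 .$$
Such measures are said to have dimension at most $k$. The following statement is a special case of Corollary 4.11 in [5], to which we refer for the definition of the $\lambda$-reach.

**Theorem 1** ([5]). *Let $\mu\in\mathcal D(k,a)$ have support $G$, with $\mathrm{reach}_\lambda(G)\ge R$ for some $\lambda,R\in(0,1]$. Put $e_0=R/(5+4/\lambda^2)$ and $m_0=a(e_0/2)^k$. If*
$$W_2^2(\nu,\mu)<a(e_0/2)^{k+2},$$
*then $\{\mathrm d_{\nu,m_0}\le4e_0/\lambda^2\}$ is homotopy equivalent to $\{x:\operatorname{dist}(x,G)\le t\}$ for all $0<t<R$.*

It is therefore enough to estimate $\mu$ for $W_2$. This led [3] to introduce Wasserstein deconvolution. Their bound on $\mathbb E W_2^2$ is polynomial for Laplace errors. It is $1/\log n$ for Gaussian errors, even when a single coordinate is contaminated, and [8] proved that this rate is minimax under moment conditions. When the noise is ordinary smooth in all directions, the polynomial bounds have since been refined, see [7], [20] and [21]. With a Gaussian component, polynomial rates are known for very smooth densities [6], for finite mixtures [15], [23], and for regression functions when the Gaussian error affects the response [11]. We know of no such result under a mere dimension assumption, which is the setting of Theorem 1.

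The aim of this article is to decide when a measure of low dimension can be estimated at a polynomial rate in spite of a Gaussian component in the noise. We suppose that, in a known orthonormal frame, $q$ coordinates of the noise are zero or ordinary smooth and the other $d-q$ are Gaussian. Depth measurements along a fixed line of sight are an example. The measure is fixed first, and the frame is in general position with respect to it. We prove the following.

- **Dimension less than $q$.** A polynomial rate holds over $\mathcal D(k,a)$, with an exponent that does not depend on $d$ (Theorem 2).
- **Dimension $q$.** A polynomial rate holds on every subanalytic shape (Theorem 3), but not uniformly over $\mathcal D(q,a)$ (Theorem 5).
- **Dimension larger than $q$.** No polynomial rate is possible around any such measure, even if the support is known (Theorem 4).
- **The optimal exponent.** If $q\ge2$ coordinates are free of noise and $k<q$, the minimax rate over $\mathcal D(k,a)$ is, up to logarithms,
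$$n^{-\min(\gamma,1/2)},\qquad \gamma=\frac{2(q-k)}{2(q-k)+kq}. \tag{1}$$
It is attained without knowing $k$ or the law of the noise (Theorem 5).

In particular, measures on a compact analytic submanifold of dimension $k$ can be estimated at a polynomial rate, for almost every frame, if and only if $k\le q$. What matters is thus the number of favorable directions of the noise, and not its worst direction. We do not claim that the exponents of Theorems 2 and 3 are optimal.

The threshold comes from the theory of generic projections. According to [16], a generic projection to $\mathbb R^q$ of a set of box dimension $k<q/2$ has a Hölder inverse. For $k<q$ the projection need not be injective, so that the shape need not be the graph of a regression function. Nevertheless, [1] show that it has an almost everywhere defined inverse, which is pointwise Hölder of any order less than $1-k/q$. Our Lemma 1 is an integrated form of their estimate and follows the same covering argument. Above the threshold, we use the Marstrand–Mattila slicing theorem [18]. These works involve neither sampling nor noise. Our lower bounds also use the classical idea of matching moments, see [17] and [23].

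Section 2 contains the estimators, the upper and lower bounds, and some examples. Section 3 returns to geometric inference. Two auxiliary lemmas are proved in the appendix.

## 2 Deconvolution with a partially Gaussian noise

We first fix some notation. The Euclidean norm is $\|\cdot\|$, balls are closed, and $f^*(t)=\int e^{i\langle t,x\rangle}f(x)dx$. We write $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. The sample size is $n\ge2$. The positive constants $C,c$ may change from line to line. Unless otherwise stated, they depend only on $d,q,k,a$ and on the law of the noise.

### 2.1 The convolution model

Let $1\le q<d$ and $r=d-q$. Let $U$ be a known orthogonal matrix, and write
$$U^tx=(x',x'')\in\mathbb R^q\times\mathbb R^r$$
for the coordinates of $x\in\mathbb R^d$ in the frame $U$. We observe $n$ independent copies $Y_i=X_i+\varepsilon_i$ of $Y=X+\varepsilon$. The unknown law $\mu$ of $X$ is carried by the unit ball. The vectors $X,\varepsilon',\varepsilon''$ are independent, and the laws of $\varepsilon'$ and $\varepsilon''$ do not depend on $U$. The characteristic function $\psi$ of $\varepsilon'$ is known, and for some $c_0>0$ and $\beta\ge0$,
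$$|\psi(t)|\ge c_0(1+\|t\|)^{-\beta},\qquad \mathbb E\varepsilon''=0,\qquad \sigma^2=\mathbb E\|\varepsilon''\|^2<\infty. \tag{2}$$
The case $\varepsilon'=0$ corresponds to $\beta=0$. We speak of the *Gaussian model* when $\varepsilon''$ is a standard Gaussian vector.

We denote by $dU$ the Haar probability on the orthogonal group, and "almost every $U$" refers to this measure. For local statements we use the neighborhood
$$\mathcal N(\mu_0)=\{\text{probability measures }\mu:\ \tfrac12\mu_0\le\mu\le\tfrac32\mu_0\}.$$

Let $\mu\in\mathcal D(k,a)$ have support $G$, and let $h\le1$. Considering a maximal subset of $G$ with mutual distances larger than $h$, we see that
$$G\text{ is covered by at most }2^ka^{-1}h^{-k}\text{ balls of radius }h. \tag{3}$$

### 2.2 Deconvolution estimators

We deconvolve only the first $q$ coordinates. Let $K$ be the kernel of [3] on $\mathbb R^q$, that is,
$$K(x)=\prod_{j=1}^q\frac3{8\pi}\Big(\frac{4\sin(x_j/4)}{x_j}\Big)^4 .$$
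It is a probability density with a finite second moment, and $K^*$ vanishes outside $[-1,1]^q$. Let $Z$ have density $K$ and be independent of $X$, and put $X'_h=X'+hZ$ for $0<h\le1$. We denote by $f$ the density of $X'_h$, and by $\nu_w$ the conditional law of $X''$ given $X'_h=w$.

The deconvolution kernel
$$\tilde K_h(w)=\frac1{(2\pi)^q}\int e^{-i\langle t,w\rangle}\frac{K^*(ht)}{\psi(t)}\,dt$$
satisfies $\mathbb E\tilde K_h(w-\varepsilon')=h^{-q}K(w/h)$. By (2) and Plancherel's identity, $\int\tilde K_h^2\le Ch^{-q-2\beta}$. For a scalar or vector valued function $P$ on $\mathbb R^r$, define as in [11]
$$\hat g_P(w)=\frac1n\sum_{i=1}^nP(Y''_i)\,\tilde K_h(w-Y'_i),$$
and let $\hat f$ correspond to $P=1$. By independence of $X$, $\varepsilon'$ and $\varepsilon''$,
$$\mathbb E\hat g_P(w)=f(w)\int\mathbb EP(v+\varepsilon'')\,\nu_w(dv). \tag{4}$$
Let $\Omega=B(0,2)\subset\mathbb R^q$ and $V_n(h)=(nh^{q+2\beta})^{-1/2}$. The integrated variance of $\hat g_P$ is at most $n^{-1}\mathbb E\|P(Y'')\|^2\int\tilde K_h^2$. Hence, by the Cauchy–Schwarz inequality,
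$$\mathbb E\int_\Omega\|\hat g_P-\mathbb E\hat g_P\|\le C\big(\mathbb E\|P(Y'')\|^2\big)^{1/2}V_n(h). \tag{5}$$

Let $\hat p$ be the probability density proportional to $\hat f^+\mathbf 1_\Omega$, or the uniform density on $\Omega$ if this function has integral zero. Suppose that we have estimators $\hat\nu_w$ of $\nu_w$, measurable in $w$, which are probability measures on the unit ball of $\mathbb R^r$. We then define
$$\hat\mu_n=\text{the image of }\hat p(w)\,dw\,\hat\nu_w(dv)\text{ by }(w,v)\mapsto U(w,v). \tag{6}$$
Two choices of $\hat\nu_w$ are given in Sections 2.4 and 2.5.

### 2.3 A general decomposition

The next proposition reduces the problem to the estimation of the conditional laws.

**Proposition 1.** *For every $\mu$, every $U$ and every $h\in(0,1]$,*
$$\mathbb EW_2^2(\hat\mu_n,\mu)\le C\big(h^2+V_n(h)\big)+\mathbb E\int_\Omega W_2^2(\hat\nu_w,\nu_w)f(w)\,dw .$$

**Proof of Proposition 1.** We work conditionally on the sample. Normalization at most doubles an $\mathbb L^1$ error, so that
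$$\frac12\int|\hat p-f|\le\int|\hat f^+\mathbf 1_\Omega-f|\le\int_\Omega|\hat f-f|+\mathbb P(h\|Z\|>1). \tag{7}$$
Let $\hat w$ have density $\hat p$, be maximally coupled with $X'_h$, and be independent of $(X,Z)$ given $X'_h$. On the event $\hat w=X'_h=w$, draw $\hat v$ from $\hat\nu_w$, optimally coupled with $X''$. Otherwise draw $\hat v$ from $\hat\nu_{\hat w}$.

On the first event, the squared distance between $U(\hat w,\hat v)$ and $X$ is $h^2\|Z\|^2+\|\hat v-X''\|^2$. On the second event it is at most $16$. Consequently
$$W_2^2(\hat\mu_n,\mu)\le h^2\mathbb E\|Z\|^2+\int_\Omega W_2^2(\hat\nu_w,\nu_w)f(w)\,dw+8\int|\hat p-f| .$$
The result follows from (5), (7) and Markov's inequality. □

### 2.4 Measures of dimension less than $q$

In this case most of the laws $\nu_w$ are close to Dirac masses. Let $\hat g=\hat g_P$ for $P(v)=v$. Let $\hat v(w)$ be the point of the unit ball nearest to $\hat g(w)/\hat f(w)$ if $\hat f(w)>0$, and let $\hat v(w)=0$ otherwise. We take $\hat\nu_w=\delta_{\hat v(w)}$ in (6), and we put
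$$\alpha=1-k/q,\qquad\kappa=\alpha\min(q,2).$$

**Theorem 2.** *Let $0<k<q$ and $h=n^{-1/(2\kappa+q+2\beta)}$. Then*
$$\sup_{\mu\in\mathcal D(k,a)}\int\mathbb EW_2^2(\hat\mu_n,\mu)\,dU\le C\,n^{-\kappa/(2\kappa+q+2\beta)}\log n .$$
*Moreover, for every $\mu_0\in\mathcal D(k,a)$ and almost every $U$,*
$$\sup_{\mu\in\mathcal N(\mu_0)}\mathbb EW_2^2(\hat\mu_n,\mu)=O\big(n^{-\kappa/(2\kappa+q+2\beta)}(\log n)^3\big).$$

**Remark 1.** The estimator does not use the law of $\varepsilon''$, and the support of $\mu$ is not assumed to be smooth.

**Proof of Theorem 2.** Let $G$ be the support of $\mu$. For $x\in G$ and $h>0$, define
$$D_h(x)=\sup\{\|x-y\|:\ y\in G,\ \|x'-y'\|\le h\},\qquad B_U(h)=\int D_h(x)^2\mu(dx).$$
The function $B_U$ is nondecreasing and bounded by $4$. It plays the role of a bias, and it is controlled by the following lemma.

**Lemma 1.** *Let $\mu\in\mathcal D(k,a)$ with $k<q$. For all $h\in(0,1]$,*
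$$\int B_U(h)\,dU\le Ch^\kappa\log(e/h).$$
*For almost every $U$, one has $B_U(h)\le C(\mu,U)\,h^\kappa\log^3(e/h)$ for all $h\in(0,1]$.*

**Proof of Lemma 1.** Let $\mathbb P_U$ denote the probability under $dU$. For $x\ne0$, the vector $x'/\|x\|$ has a density proportional to $(1-\|z\|^2)^{r/2-1}$ on the unit ball of $\mathbb R^q$. Hence $\mathbb P_U(\|x'\|\le u\|x\|)\le Cu^q$ for all $u>0$.

Let $x\in G$ and $t\ge2h$. If $D_h(x)>t$, one of the centers $y$ of the covering (3) satisfies $\|x-y\|\ge t/2$ and $\|x'-y'\|\le2h$. By a union bound,
$$\mathbb P_U(D_h(x)>t)\le Ch^{-k}(h/t)^q=C(h^\alpha/t)^q .$$
This bound is trivially true for $t<2h$. It follows that
$$\int D_h(x)^2\,dU\le\int_0^22t\min\{1,C(h^\alpha/t)^q\}\,dt\le Ch^\kappa\log(e/h),$$
which gives the first assertion. Consequently $\sum_{j\ge0}2^{j\kappa}(j+1)^{-3}B_U(2^{-j})$ is integrable, hence finite for almost every $U$. The second assertion follows by monotonicity. □

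We return to the proof of Theorem 2. Let $\bar v(w)$ be the mean of $\nu_w$. Then
$$\int_\Omega W_2^2(\hat\nu_w,\nu_w)f(w)\,dw\le\mathbb E\|X''-\bar v(X'_h)\|^2+\int_\Omega\|\hat v-\bar v\|^2f. \tag{8}$$

For the first term, let $(\tilde X,\tilde Z)$ be a conditionally independent copy of $(X,Z)$ given $X'_h$, so that $X'+hZ=\tilde X'+h\tilde Z$. On the event $\|Z\|\ge\|\tilde Z\|$, we have $\|X-\tilde X\|\le D_{2h\|Z\|}(X)$. By symmetry, and since $X$ and $Z$ are independent,
$$\mathbb E\|X''-\bar v(X'_h)\|^2=\tfrac12\mathbb E\|X''-\tilde X''\|^2\le\mathbb EB_U(2h\|Z\|).$$

For the second term, note that $\mathbb E\hat g=f\bar v$ by (4), and that $\|\hat v-\bar v\|\le2$. Where $\hat f>0$, we have $\hat f\|\hat v-\bar v\|\le\|\hat g-\hat f\bar v\|$, and therefore
$$f\|\hat v-\bar v\|\le\|\hat g-f\bar v\|+3|\hat f-f| .$$
This also holds where $\hat f\le0$, since then $f\le|\hat f-f|$. By (5), the last term of (8) has expectation at most $CV_n(h)$. Proposition 1 now gives
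$$\mathbb EW_2^2(\hat\mu_n,\mu)\le C\big(h^2+V_n(h)\big)+\mathbb EB_U(2h\|Z\|). \tag{9}$$

Since $B_U$ is nondecreasing and bounded, and since $\kappa\le2$, Lemma 1 implies that
$$\int B_U(uh)\,dU\le C(1+u^2)h^\kappa\log(e/h)\quad\text{for all }u>0 .$$
As $\mathbb E\|Z\|^2<\infty$ and $V_n(h)=h^\kappa$, the first assertion follows from (9). The second one follows in the same way from the second part of Lemma 1. Indeed, the function $B_U$ of any $\mu\in\mathcal N(\mu_0)$ is at most $3/2$ times that of $\mu_0$. □

### 2.5 Shapes of dimension $q$

A typical line meeting a circle meets it twice, so that the preceding estimator is not consistent when $k=q$. We now use all the conditional moments. In this section the law of $\varepsilon''$ is known and has moments of all orders.

For $j\in\mathbb N^r$, let $M_j(\nu)=\int v^j\nu(dv)$. The linear map $P\mapsto\mathbb EP(\cdot+\varepsilon'')$ preserves the terms of highest degree of a polynomial. Hence there is a polynomial $P_j$ such that $\mathbb EP_j(v+\varepsilon'')=v^j$. Choose weights $p_j>0$ with
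$$\sum_jp_j\Big(1+\sup_{\|v\|\le1}\big(\mathbb EP_j(v+\varepsilon'')^2\big)^{1/2}\Big)\le1,$$
and define
$$\Phi_w(\nu)=\sum_jp_j\big|\hat g_{P_j}(w)-\hat f(w)M_j(\nu)\big| .$$
By (5), almost surely and for almost every $w\in\Omega$, the function $\Phi_w$ is finite and weakly continuous on the probability measures of the unit ball. Fix a weakly dense sequence of such measures, and let $\hat\nu_w$ be its first element such that $\Phi_w\le\inf\Phi_w+1/n$. We define $\hat\mu_n$ by (6), with $h=n^{-1/(2q+4\beta)}$.

**Theorem 3.** *Let $G$ be a compact subanalytic subset of the unit ball, of dimension at most $q$. For almost every $U$, there exist $b>0$ and $C$, which may depend on $G$ and $U$, such that*
$$\sup_{\mu:\ \mu(G)=1}\mathbb EW_2^2(\hat\mu_n,\mu)\le Cn^{-b}.$$

**Remark 2.** Compact subanalytic sets include polyhedra, compact semialgebraic sets and compact real analytic submanifolds. The estimator does not depend on $G$.

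**Proof of Theorem 3.** We use two lemmas, proved in Appendix A. The second one is a qualitative multivariate version of the moment comparison inequalities of [23].

**Lemma 2.** *Let $G$ be as in Theorem 3. For almost every $U$, there exist $\ell\in\mathbb N$, $\tau>0$ and $C$ such that, for all $w\in\mathbb R^q$ and $u\in(0,1]$, the set $\{x\in G:\|x'-w\|\le u\}$ is covered by $\ell$ balls of radius $Cu^\tau$.*

**Lemma 3.** *Let $\Delta_\ell(\nu,\nu^\circ)=\max_{|j|\le2\ell}|M_j(\nu)-M_j(\nu^\circ)|$. There exist $C$ and $c\in(0,1]$, depending on $\ell$ and $r$, such that*
$$W_2^2(\nu,\nu^\circ)\le C\Delta_\ell(\nu,\nu^\circ)^c$$
*for all probability measures $\nu,\nu^\circ$ on the unit ball of $\mathbb R^r$ such that $\nu^\circ$ is carried by at most $\ell$ points.*

Fix $U$, $\ell$ and $\tau$ as in Lemma 2. Let $e(w)$ be the $W_2$ distance from $\nu_w$ to the set of probability measures carried by at most $\ell$ points of the unit ball. If $X'_h=w$ and $\|Z\|\le h^{-1/2}$, then $\|X'-w\|\le\sqrt h$. Lemma 2 therefore gives
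$$e(w)^2\le Ch^\tau+4\,\mathbb P\big(\|Z\|>h^{-1/2}\mid X'_h=w\big),\qquad\text{so that}\qquad\int e^2f\le C(h^\tau+h). \tag{10}$$

Let $\Delta(w)=\sum_jp_j|M_j(\hat\nu_w)-M_j(\nu_w)|$, which is at most $2$. By definition of $\hat\nu_w$, we have $|\hat f(w)|\Delta(w)\le2\Phi_w(\nu_w)+1/n$. By (4), $\mathbb E\hat g_{P_j}(w)=f(w)M_j(\nu_w)$. Hence
$$f\Delta\le2\sum_jp_j|\hat g_{P_j}-\mathbb E\hat g_{P_j}|+4|\hat f-f|+\frac1n .$$
Since $V_n(h)=n^{-1/4}$, it follows from (5) that
$$\mathbb E\int_\Omega f\Delta\le Cn^{-1/4}. \tag{11}$$

Finally, apply Lemma 3 to $\hat\nu_w$ and to a measure $\nu^\circ$ achieving $e(w)$. Monomials are Lipschitz on the unit ball, so that $\Delta_\ell(\hat\nu_w,\nu^\circ)\le C(\Delta(w)+e(w))$. Thus
$$W_2^2(\hat\nu_w,\nu_w)\le C\big(\Delta(w)+e(w)\big)^c+2e(w)^2 .$$
The theorem follows from Jensen's inequality, (10), (11) and Proposition 1. □

### 2.6 Measures of dimension larger than $q$

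We say that $\mu_0$ has dimension larger than $q$ if, for some $s_0>q$,
$$\mu_0\Big(\Big\{x:\ \limsup_{t\to0}t^{-s_0}\mu_0(B(x,t))<\infty\Big\}\Big)>0 .$$
Equivalently, the upper Hausdorff dimension of $\mu_0$ exceeds $q$.

**Theorem 4.** *Consider the Gaussian model, and let $\mu_0$ be any probability measure on the unit ball with dimension larger than $q$. There exists $b>0$ such that, for almost every $U$,*
$$\inf_{\tilde\mu_n}\ \sup_{\mu\in\mathcal N(\mu_0)}\mathbb EW_2^2(\tilde\mu_n,\mu)\ge c(\mu_0,U)\,(\log n)^{-b},$$
*where $c(\mu_0,U)>0$ and the infimum is over all estimators.*

**Remark 3.** The proof applies to any $U$ for which the conditional laws of $X''$ given $X'$ have a finite energy of some positive order. In particular, it applies to the uniform law on a segment parallel to a Gaussian direction. Hence exceptional frames do exist in Theorems 2 and 3.

**Proof of Theorem 4.** We first recall Le Cam's method, see Chapter 2 of [22]. Let $\Pi_0,\Pi_1$ be priors carried by two sets of measures at $W_2$ distance at least $\rho_0$ from each other. Let $Q_0,Q_1$ be the corresponding laws of the sample. For any class $\mathcal C$ and any estimator,
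$$\frac12\sum_{\iota=0}^1\int_{\mathcal C}\mathbb EW_2^2(\tilde\mu_n,\mu)\,\Pi_\iota(d\mu)\ge\frac{\rho_0^2}8\Big(1-\mathrm{TV}(Q_0,Q_1)-\Pi_0(\mathcal C^c)-\Pi_1(\mathcal C^c)\Big). \tag{12}$$
Indeed, an error smaller than $\rho_0/2$ identifies the prior.

Let $I_s(\nu)=\iint\|x-y\|^{-s}\nu(dx)\nu(dy)$. By assumption, there is a set of measure $p>0$ on which $t^{-s_0}\mu_0(B(x,t))$ is bounded uniformly in $x$ and $t$. The normalized restriction $\mu_*$ of $\mu_0$ to this set satisfies $p\mu_*\le\mu_0$, and $I_s(\mu_*)<\infty$ for some $s\in(q,d)$.

We now use the slicing theorem (Theorems 9.7 and 10.7 in [18]). If $X\sim\mu_*$ and $I_s(\mu_*)<\infty$ with $q<s<d$, then for almost every $U$ the conditional laws $\nu^z$ of $X''$ given $X'=z$ satisfy $I_{s-q}(\nu^{X'})<\infty$ almost surely. Fix such a $U$, put $t=s-q$, and choose $T\ge1$ such that $\mathbb P(I_t(\nu^{X'})\le T)\ge1/2$. We work in the coordinates $(x',x'')$.

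*Step 1: cancellation in the fibers.* Let
$$m=\lceil2\log_2n\rceil+1,\qquad N=m^r+1,\qquad\rho=(TN^2)^{-1/t}.$$
Draw $z$ from the law of $X'$, and then $v_1,\dots,v_N$ independently from $\nu^z$. There are fewer than $N$ monomials of degree less than $m$ on $\mathbb R^r$. Hence there exist Borel functions $c_1,\dots,c_N$ of $(v_1,\dots,v_N)$ such that
$$\max_i|c_i|=1,\qquad\sum_ic_iP(v_i)=0\quad\text{for every polynomial $P$ of degree less than }m. \tag{13}$$
If $I_t(\nu^z)\le T$, two given points $v_i,v_j$ are within distance $\rho$ with probability at most $T\rho^t=N^{-2}$. So, with probability at least $1/4$, all the mutual distances exceed $\rho$.

*Step 2: a test function.* Take a uniformly translated grid of cubes of diameter $\rho$ in $\mathbb R^r$, and give the cubes independent symmetric signs. On each cube, let $\phi$ be its sign times the distance to its boundary. The function $\phi$ is $1$-Lipschitz.

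If all the mutual distances exceed $\rho$, the $v_i$'s lie in distinct cubes. The mean of $|\sum_ic_i\phi(v_i)|$ over the signs is then at least $|\phi(v_{i_0})|$, where $|c_{i_0}|=1$. The mean of $|\phi(v_{i_0})|$ over the translation is $c\rho$. By Fubini's theorem, there is a deterministic $1$-Lipschitz function $\phi$ such that
$$\mathbb E\Big|\sum_ic_i\phi(v_i)\Big|\ge c\rho .$$

*Step 3: the alternative.* Let $\xi$ be the sign of $\sum_ic_i\phi(v_i)$, and define
$$\zeta=\frac1{2N}\,\mathbb E\Big(\xi\sum_ic_i\,\delta_{(z,v_i)}\Big),\qquad\mu_1=\mu_0+p\zeta .$$
Each $(z,v_i)$ has law $\mu_*$, so that $|\zeta|\le\mu_*/2$. By (13), $\zeta$ has total mass zero. Thus $\mu_1\in\mathcal N(\mu_0)$, and
$$W_2(\mu_0,\mu_1)\ge p\int\phi(x'')\,\zeta(dx)\ge cp\rho/N. \tag{14}$$

Let $\varphi_r$ be the standard Gaussian density on $\mathbb R^r$. Using the Cauchy–Schwarz inequality, then (13) and $\|v_i\|\le1$, we obtain
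$$\Big(\int\Big|\sum_ic_i\varphi_r(y-v_i)\Big|dy\Big)^2\le\sum_{i,j}c_ic_je^{\langle v_i,v_j\rangle}=\sum_{l\ge m}\sum_{i,j}c_ic_j\frac{\langle v_i,v_j\rangle^l}{l!}\le\frac{2N^2}{m!}.$$
So the convolution of $\zeta$ with the law of $(0,\varepsilon'')$ has variation norm at most $(m!)^{-1/2}\le1/n$. Adding $\varepsilon'$ does not increase this norm. Hence the laws of the sample under $\mu_0$ and $\mu_1$ satisfy $\mathrm{TV}\le1/2$. The theorem follows from (12) and (14), with $b=2r(1+2/t)$. □

### 2.7 Errors carried by a subspace: the minimax rate

When $\varepsilon'=0$, the optimal rate is reached by local averaging. For $h\in\mathcal H=\{2^{-j}:0\le j\le\log_2n\}$, divide $\mathbb R^q$ into a grid of cubes of diameter $h$. Let $A_i(h)$ be the set of indices $l\ne i$ such that $Y'_l$ lies in the same cube as $Y'_i$. Let $\hat v_i(h)$ be the mean of $Y''_l$ over $l\in A_i(h)$, or $0$ if this set is empty. We select the bandwidth by cross-validation, and define
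$$\hat h\in\operatorname*{argmin}_{h\in\mathcal H}\sum_{i=1}^n\|Y''_i-\hat v_i(h)\|^2,\qquad\check\mu_n=\frac1n\sum_{i=1}^n\delta_{U(Y'_i,\,\hat v_i(\hat h))}.$$
This estimator depends only on the sample and on $U$. Note that the exponent in (1) can be written $\gamma=2\alpha/(2\alpha+k)$.

**Theorem 5.** *Let $\bar\gamma=\min(\gamma,1/2)$.*

1. *If $\varepsilon'=0$, $q\ge2$ and $0<k<q$, then*
$$\sup_{\mu\in\mathcal D(k,a)}\int\mathbb EW_2^2(\check\mu_n,\mu)\,dU\le C\,n^{-\bar\gamma}\log n,$$
*where $C$ depends on the law of $\varepsilon''$ only through $\sigma$.*

2. *In the Gaussian model, for $q\ge1$, $0<k\le q$ and $n$ large enough,*
$$\inf_{\tilde\mu_n}\ \sup_{\mu\in\mathcal D(k,a)}\int\mathbb EW_2^2(\tilde\mu_n,\mu)\,dU\ge c\max\Big\{\frac{n^{-\gamma}}{(\log n)^{2+2/k}},\ \frac1{\sqrt n}\Big\}.$$
*The estimators may depend on $U$, $k$, $a$ and the law of the noise.*

**Remark 4.** For $k=q$ we have $\gamma=0$, and the lower bound is logarithmic. Thus no polynomial rate holds uniformly over $\mathcal D(q,a)$.

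**Remark 5.** The lower bound is not caused by rare frames. The priors below do not depend on $U$, and their Bayes risk is bounded from below for every $U$ in a set whose Haar measure can be taken arbitrarily close to one.

**Proof of Theorem 5, upper bound.** Let $L(h)=n^{-1}\sum_i\|X''_i-\hat v_i(h)\|^2$, and let $\mu_n^X$ be the empirical measure of the $X_i$'s. Since $Y'_i=X'_i$,
$$W_2^2(\check\mu_n,\mu)\le2L(\hat h)+2W_2^2(\mu_n^X,\mu). \tag{15}$$

Conditionally on $X_1,\dots,X_n$, the expectation of $\|X''_i-\hat v_i(h)\|^2$ is at most $D_h(X_i)^2+\sigma^2/|A_i(h)|$ if $A_i(h)$ is not empty, and at most $1$ otherwise. Apart from the terms $D_h(X_i)^2$, each occupied cube thus contributes at most $1+2\sigma^2$ to the sum. By (3), at most $Ch^{-k}$ cubes are occupied. Hence
$$\mathbb EL(h)\le B_U(h)+\frac C{nh^k}. \tag{16}$$

Up to a term which does not depend on $h$, the cross-validation criterion is $n(L(h)+2T(h))$, where
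$$T(h)=\frac1n\sum_i\langle\varepsilon''_i,X''_i-\hat v_i(h)\rangle .$$
Write $\hat v_i(h)=\sum_lH_{il}Y''_l$. The matrix $H$ depends only on the $X_i$'s. It is symmetric and nonnegative, its diagonal is zero, and its row sums are at most $1$. Therefore
$$nT(h)=\sum_i\Big\langle\varepsilon''_i,X''_i-\sum_lH_{il}X''_l\Big\rangle-2\sum_{i<l}H_{il}\langle\varepsilon''_i,\varepsilon''_l\rangle .$$
These terms are orthogonal in $\mathbb L^2$, so that $\mathbb ET(h)^2\le(4\sigma^2+2\sigma^4)/n$. It follows that, for every $h\in\mathcal H$,
$$\mathbb EL(\hat h)\le\mathbb EL(h)+4\,\mathbb E\max_{\mathcal H}|T|\le\mathbb EL(h)+C\sqrt{\frac{\log n}n}. \tag{17}$$

For the last term of (15), let $\mathcal Q_j$ be the partition of $(-2,2]^d$ into $2^{jd}$ dyadic cubes. Lemma 5 of [13] states that, for probability measures on this cube,
$$W_2^2(\nu,\mu)\le C\sum_{j\ge0}4^{-j}\sum_{Q\in\mathcal Q_j}|\nu(Q)-\mu(Q)| .$$
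For $\nu=\mu_n^X$, by (3) and the Cauchy–Schwarz inequality, the inner sum has expectation at most
$$\min\{2,C(2^{jk}/n)^{1/2}\}\le C(2^{jk}/n)^{\bar\gamma}.$$
Since $k\bar\gamma<2$, we get $\mathbb EW_2^2(\mu_n^X,\mu)\le Cn^{-\bar\gamma}$.

As $q\ge2$, we have $\kappa=2\alpha$ and $2\alpha+k\ge2$. So we can choose $h\in\mathcal H$ within a factor $2$ of $n^{-1/(2\alpha+k)}$. The upper bound follows from (15), (16), (17) and Lemma 1. □

**Proof of Theorem 5, lower bound.** Adding an independent noise can only decrease total variation distances, so we may assume that $\varepsilon'=0$.

For the term $n^{-1/2}$, take $\|x_0\|=4^{-1/k}$ and $u=1/(8\sqrt n)$. The two measures $(\frac12\pm u)\delta_0+(\frac12\mp u)\delta_{x_0}$ belong to $\mathcal D(k,1)$, and their squared distance is $2u\|x_0\|^2$. By Pinsker's inequality, the laws of the sample satisfy $\mathrm{TV}\le1/2$ even without noise, and (12) applies.

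For the other term, we place random atoms on a stack of parallel $q$-dimensional sheets. The atoms lie either on the even sheets or on the odd ones, and we show that the parity cannot be detected.

*Step 1: the frames.* We write $(z,v)\in\mathbb R^q\times\mathbb R$ for the points of the span of the first $q+1$ vectors of the canonical basis of $\mathbb R^d$. For almost every $U$, the map $z\mapsto(z,0)'$ is invertible. The noise subspace $\{x:x'=0\}$ then contains a unique vector of the form $(\theta,1)$. Fix $\Theta\ge1$ such that the set $\mathcal U=\{U:\|\theta\|\le\Theta\}$ has Haar measure at least $1/2$.

*Step 2: the priors.* Define the integers
$$m=\lceil2\log_2n\rceil+1,\qquad J=\big\lceil n^{k/(kq+2(q-k))}\big\rceil,\qquad N=(m+1)J^q,$$
and the lengths
$$\delta=\frac{(2N)^{-1/k}}{4\sqrt q},\qquad S=\frac{J\delta}2,\qquad s=\frac S{\sqrt{2m}},\qquad\rho=\frac S{2m\Theta}.$$
We have $S=J^{1-q/k}(2m+2)^{-1/k}/(8\sqrt q)$. Since $k\le q$, this gives
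$$S\le\frac1{8\sqrt q},\qquad\frac{nS^2}N\le1,\qquad N\le2^q(m+1)n,\qquad\rho^2\ge\frac{c\,n^{-\gamma}}{(\log n)^{2+2/k}}. \tag{18}$$

Divide $[-S,S]^q$ into $J^q$ cubes of side $\delta$. Let $\bar\mu$ be the uniform law on the $N$ points $(z,j\rho)$, where $z$ is the center of one of these cubes and $0\le j\le m$. For $\iota\in\{0,1\}$, let
$$\pi_\iota=2^{1-m}\sum_{j\equiv\iota\ (\mathrm{mod}\ 2)}\binom mj\,\delta_{j\rho}.$$
The prior $\Pi_\iota$ is the law of the random measure
$$\mu=\frac12\bar\mu+\frac1{2N}\sum_{i=1}^N\delta_{(z_i,v_i)},$$
where the $z_i$'s are centered Gaussian with covariance $s^2I_q$, the $v_i$'s have law $\pi_\iota$, and all these variables are independent.

A measure drawn from $\Pi_0$ and a measure drawn from $\Pi_1$ give to the even sheets masses which differ by $1/2$. Distinct sheets are at distance at least $\rho$. Hence the squared Wasserstein distance between the two measures is at least $\rho^2/2$.

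*Step 3: the dimension condition.* Outside an event of probability at most $2qNe^{-m}$, all the $z_i$'s lie in $[-S,S]^q$. The support of $\mu$ then lies in the unit ball and has diameter at most $4\sqrt q\,S$. Let $x$ be in this support and $0<t\le1$. Put $t_0=4\sqrt q\,\delta=(2N)^{-1/k}$.

- If $t\le t_0$, then $\mu(B(x,t))\ge\mu(\{x\})\ge t_0^k\ge t^k$.
- If $t_0<t\le4\sqrt q\,S$, put $u=t/(2\sqrt q)\in(2\delta,2S]$. In the sheet of $x$, the cube of center $x$ and half-side $u$ lies in $B(x,t)$. It contains at least $\lfloor u/\delta\rfloor^q\ge(t/t_0)^q$ atoms of $\bar\mu$. Hence $\mu(B(x,t))\ge t_0^k(t/t_0)^q\ge t^k$.
- If $t>4\sqrt q\,S$, then $\mu(B(x,t))=1$.

Thus $\mu\in\mathcal D(k,1)\subset\mathcal D(k,a)$. By (18), $\Pi_\iota(\mathcal D(k,a)^c)$ tends to zero.

*Step 4: the laws of the sample.* Fix $U\in\mathcal U$, and let $\sigma_0^2=1/(2\Theta^2)\le1/(1+\|\theta\|^2)$. The noise has the law of $\sigma_0\xi\,(\theta,1)$ plus an independent centered Gaussian vector, where $\xi$ is a standard normal variable. To bound $\mathrm{TV}(Q_0,Q_1)$ from above, we may remove this second vector. We may also reveal labels, which tell whether each observation comes from $\bar\mu$ or from the $i$-th random atom.

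The labels have the same law under both priors. Given the labels, the $N+1$ groups of observations are independent, and the group coming from $\bar\mu$ has the same law under both priors. Let $n_i$ be the size of the $i$-th group, and let $n_*=\max(m,3n/N)$. The variable $n_i$ is binomial with mean at most $n_*/6$, so Chernoff's bound gives
$$\mathbb P(n_i>n_*)\le2^{-n_*}\le2^{-m}.$$
Moreover $n_*S^2\le m$, by (18) and since $m\ge3$.

Suppose that $1\le n_i\le n_*$. The observations $(z_i,v_i)+\sigma_0\xi_l(\theta,1)$ of the $i$-th group are a linear function of the vector
$$\big(z_i-\theta v_i,\ v_i+\sigma_0\xi_1,\ \dots,\ v_i+\sigma_0\xi_{n_i}\big).$$
Given $v_i$, this vector is Gaussian with mean $v_i(-\theta,1,\dots,1)$ and covariance $\mathrm{diag}(s^2I_q,\sigma_0^2I_{n_i})$. After a linear change of variables, it consists of one normal coordinate with mean $\omega v_i$ and variance $1$, together with independent standard normal coordinates. Here
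$$\omega^2=\frac{\|\theta\|^2}{s^2}+\frac{n_i}{\sigma_0^2},\qquad\text{so that}\qquad m\,\omega^2\rho^2\le\frac12+\frac{n_*S^2}{2m}\le1 .$$
The total variation distance between the two laws of this group is therefore at most
$$2^{-m}\int\Big|\sum_{j=0}^m(-1)^j\binom mj\varphi_1(y-j\omega\rho)\Big|dy\le2^{-m}(\omega\rho)^m\int|\varphi_1^{(m)}|\le2^{-m}(\omega\rho)^m\sqrt{m!}\le2^{-m}.$$
The first inequality is the usual bound for a finite difference of order $m$. The second one holds because the $m$-th Hermite polynomial has norm $\sqrt{m!}$ in $\mathbb L^2(\varphi_1)$.

Summing over the groups, we obtain $\mathrm{TV}(Q_0,Q_1)\le2N2^{-m}$, which tends to zero uniformly in $U\in\mathcal U$. By (12), the Bayes risk restricted to $\mathcal D(k,a)$ is at least $\rho^2/32$ for every $U\in\mathcal U$ and $n$ large enough. Since the priors do not depend on $U$, we can integrate over $\mathcal U$ and apply Fubini's theorem. The lower bound follows from (18). □

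### 2.8 Examples of rates of convergence

The rates below are for $\mathbb EW_2^2$ and for a frame in general position. Logarithmic factors are omitted from the polynomial rates.

**Case 1: Gaussian noise in one direction.** Here $q=d-1$ and $\varepsilon'=0$, and the rate of [3] and [8] is $1/\log n$. By Theorem 5, the minimax rate is $n^{-1/2}$ for filaments in $\mathbb R^3$ ($k=1$), and $n^{-1/4}$ for measures of dimension at most two in $\mathbb R^4$. By Theorem 3, the rate remains polynomial for subanalytic curves in the plane and subanalytic surfaces in $\mathbb R^3$. This covers the incomplete circle of the experiments in [3], with a Gaussian error in place of the Laplace error. For the uniform law on a solid body, Theorem 4 excludes any polynomial rate.

**Case 2: filaments with two exact coordinates.** Let $k=1$, $q=2$ and $\varepsilon'=0$. The rate is $n^{-1/2}$ for every $d\ge3$ and every centered noise of finite variance on the other $d-2$ coordinates. The two-point argument in the proof of Theorem 5 shows that this rate cannot be improved even in the absence of noise.

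**Case 3: Laplace and Gaussian noises.** Suppose that $\varepsilon'$ has $q\ge2$ independent Laplace coordinates and that $\varepsilon''$ is Gaussian. The noise then has a positive density on $\mathbb R^d$, and one can take $\beta=2q$. For $k<q$, Theorem 2 gives the rate
$$n^{-2\alpha/(4\alpha+5q)},$$
where [3] and [8] again give $1/\log n$. For $k=1$ and $q=2$, this is $n^{-1/12}$ in any ambient dimension.

## 3 Geometric inference

We now combine the preceding bounds with Theorem 1.

**Corollary 1.** *Let $\mu$, $G$, $\lambda$, $R$, $e_0$ and $m_0$ be as in Theorem 1, with $k<q$, and let $U$ be drawn from the Haar measure. Let $\nu$ be the estimator of Theorem 2, and $b=\kappa/(2\kappa+q+2\beta)$. With probability at least*
$$1-C(\lambda)\,R^{-(k+2)}\,n^{-b}\log n,$$
*the set $\{\mathrm d_{\nu,m_0}\le4e_0/\lambda^2\}$ is homotopy equivalent to $\{x:\operatorname{dist}(x,G)\le t\}$ for all $0<t<R$. If $\varepsilon'=0$ and $q\ge2$, the same holds with $\nu=\check\mu_n$ and $b=\bar\gamma$.*

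**Proof of Corollary 1.** By Theorem 1, the conclusion can fail only if $W_2^2(\nu,\mu)\ge a(e_0/2)^{k+2}$. The probability of this event is bounded by Markov's inequality and by Theorem 2 or Theorem 5. □

The required sample size is thus polynomial in $1/R$. Consider for instance filaments in $\mathbb R^3$, observed with a Gaussian error along a generic line of sight. The bound of [3] guarantees the condition of Theorem 1 only when $\log n$ is of order $R^{-3}$. By Corollary 1, a sample size of order $R^{-6}$, up to a logarithmic factor, is sufficient.

## A Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Compact subanalytic sets are definable in the o-minimal structure $\mathbb R_{\mathrm{an}}$, see [10]. We use three facts about this structure.

1. If $A\subset\mathbb R^l$ is definable and has dimension less than $l$, then for almost every direction all the lines with this direction meet $A$ in finite sets. This is the good directions lemma ([9], Chapter 7, Theorem 4.2): the other directions form a definable set with empty interior, which is therefore negligible.
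2. In a definable family of finite sets, the cardinalities are bounded ([9], Chapter 3).
3. A definable function $\omega$ on $(0,1]$ which tends to zero at $0$ satisfies $\omega(u)=O(u^\tau)$ as $u\to0$, for some $\tau>0$. This is the polynomial boundedness of $\mathbb R_{\mathrm{an}}$, see [10].

Project $G$ successively along the last $r$ columns of $U$. Each of these columns is uniform on the unit sphere orthogonal to the columns already used. At each step the image is definable, with dimension at most $q$. By the first fact and Fubini's theorem, for almost every $U$ all the fibers $\{x\in G:x'=w\}$ are finite. By the second fact, they have at most $\ell$ points for some $\ell$.

Let $\omega(u)$ be the infimum of the radii $t$ such that, for every $w$, the set $\{x\in G:\|x'-w\|\le u\}$ is covered by $\ell$ balls of radius $t$. This function is definable and bounded. Let $u_j\to0$, $w_j\to w$ and $t>0$. Since $G$ is compact, the set $\{x\in G:\|x'-w_j\|\le u_j\}$ is eventually contained in the $t$-neighborhood of the fiber over $w$. Only bounded sequences $(w_j)$ give nonempty sets, so a subsequence argument shows that $\omega(u)\to0$ as $u\to0$. We conclude with the third fact. □

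**Proof of Lemma 3.** Let $v_1,\dots,v_\ell$ be points of the unit ball carrying $\nu^\circ$, and let $\nu^1$ be the image of $\nu$ by a nearest point map onto $\{v_1,\dots,v_\ell\}$. The polynomial $P(v)=\prod_i\|v-v_i\|^2$ has degree $2\ell$ and bounded coefficients, and $\int P\,d\nu^\circ=0$. Hence
$$W_2^{2\ell}(\nu,\nu^1)\le\int P\,d\nu\le C\Delta_\ell(\nu,\nu^\circ),$$
and consequently $\Delta_\ell(\nu^1,\nu^\circ)\le C\Delta_\ell(\nu,\nu^\circ)^{1/(2\ell)}$.

It remains to prove the lemma for two measures carried by the same $\ell$ points. Such pairs are parametrized by the points and the two vectors of weights, which range over a compact semialgebraic set. On this set, $W_2^2$ and $\Delta_\ell$ are continuous semialgebraic functions. If $\Delta_\ell=0$, then the two measures coincide, as one sees by integrating the polynomials $\prod_{i:\,v_i\ne v_j}\|v-v_i\|^2$. Łojasiewicz's inequality ([2], Corollary 2.6.7) then gives $W_2^2\le C\Delta_\ell^c$ for some $c>0$. Since $\Delta_\ell\le2$, we may take $c\le1$. □
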